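# The Null Law of the Likelihood Ratio Statistic and the Boundary of Wilks' Phenomenon in Smooth Models with Many Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Meng, Zeng and Xu located the dimension at which Wilks' theorem breaks down for seven Gaussian tests, and asked for necessary and sufficient conditions in general regular models. We give such conditions for $n$ independent and identically distributed observations from a smooth model with $p\le n^{1-\delta}$ parameters. We assume dimension-free moment bounds on directional derivatives of the log-likelihood, and concavity either globally or on a ball containing the maximizers. The model need not be an exponential family, and the number $f$ of restrictions is arbitrary.

The null distribution is then asymptotically determined by one number, the excess $B$ of its formal mean over $f$. Wilks' theorem holds if and only if $B=o(f^{1/2})$, and some rescaling of the statistic is asymptotically $\chi^2_f$ if and only if $B=o(f)$. We deduce the exact worst-case boundaries for Bartlett corrections of every order. For a simple hypothesis they are $p=o(n^{2/3})$ without correction and $p=o(n^{4/5})$ with the usual correction. Under a slightly stronger localization condition, a jackknifed statistic is chi-squared throughout the range.

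## 1. Introduction

Wilks' theorem is useful because it does not depend on the model. In any regular problem of fixed dimension, twice the log-likelihood ratio is approximately $\chi^2_f$, and the Bartlett correction improves the approximation by matching its mean (Lawley, 1956). Much less of this generality is known to survive when the number of parameters $p$ grows with the sample size $n$.

For general models, the available results are mainly sufficient conditions. Fan & Peng (2004) require $p^5/n\to0$. The finite-sample theory of Spokoiny (2012) and Andresen & Spokoiny (2014) requires $p^3/n$ or $p^2/n$ to be small, and the latter paper gives examples showing that such restrictions are needed under its assumptions. Anastasiou & Reinert (2020) obtain explicit error bounds. For a simple hypothesis in a canonical exponential family, Portnoy (1988) reaches $p^{3/2}/n\to0$.

Exact boundaries are known in particular models. He, Jiang, Wen & Xu (2021) treat Gaussian multivariate regression. For logistic regression, Chardon et al. (2026) identify a boundary at $p^{3/2}/n$, and Sur et al. (2019) find a rescaled chi-squared limit when $p$ is proportional to $n$. He, Meng, Zeng & Xu (2021) study seven tests on Gaussian means and covariance matrices, using their explicit moment generating functions. For the mean tests, they show that the data dimension must be $o(n^{2/3})$ without the Bartlett correction and $o(n^{4/5})$ with it. They close by asking for necessary and sufficient conditions, and for the approximation error, in general regular models.

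We address this question for identically distributed observations and $p\le n^{1-\delta}$, under the smoothness and concavity conditions of §2. There are three main findings.

First, the asymptotic null laws form a one-parameter family. If the formal mean of the statistic is $f+B$, the law is noncentral chi-squared when $B\ge0$ and shifted chi-squared when $B<0$. This gives the limiting size of the test, and a necessary and sufficient condition for Wilks' theorem in each individual sequence of models.

Second, the worst-case boundaries can be found exactly. Wilks' theorem holds for all such models if and only if $p^2/(nf^{1/2})\to0$. When $f$ is of order $p$, the exponents $2/3$ and $4/5$ of the Gaussian mean tests reappear, and further corrections give $6/7$, $8/9$ and so on. When $f$ is bounded, no rescaling moves the boundary.

Third, the failure can be removed without any model-specific calculation, by a jackknife of the likelihood ratio. This works even where every rescaling fails.

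The proofs expand the statistic in tree-shaped contractions of likelihood derivatives, in the manner of McCullagh (1987). Taking expectations turns trees into graphs. Each independent cycle costs a factor of at most $p$, and a cycle through the tested directions costs only $f$. Counting powers of the dimension in such expansions goes back to Shun & McCullagh (1995), and Katsevich & Katsevich (2026) obtain coefficient bounds of the same orders for Laplace integrals. We control the remainder by a leave-one-out argument, a device used in high-dimensional regression by El Karoui et al. (2013).

## 2. Results for the Likelihood Ratio Test

### 2.1. Setting

Let $X,X_1,\dots,X_n$ be independent and identically distributed, with log-density $\ell(\theta;x)$, $\theta\in\Theta\subset\mathbb R^p$. The model may change with $n$. The null hypothesis imposes $f$ linear restrictions on $\theta$, where $1\le f\le p$. Curved hypotheses are included when they become linear in a parametrization satisfying the conditions below.

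We work under the null hypothesis. After an affine change of parameter, the true value is $0$, the Fisher information there is $I_p$, and the null hypothesis is a linear subspace $\mathcal N$. Let $P$ be the orthogonal projection onto $\mathcal N^\perp$, which has rank $f$. Put

$$
L(\theta)=\frac1n\sum_{i=1}^n\{\ell(\theta;X_i)-\ell(0;X_i)\},\qquad
W=-2\log\Lambda_n=2n\Big(\sup_{\Theta}L-\sup_{\Theta\cap\mathcal N}L\Big). \tag{1}
$$

Throughout, $p\le n^{1-\delta}$ for a fixed $\delta\in(0,1)$. Constants do not depend on $n$, $p$ or $f$.

**Condition 1.** The function $\ell(\cdot;x)$ is smooth on a ball $\mathbb B=\{|\theta|\le r_0\}\subset\Theta$ of fixed radius. Moreover, $E\nabla\ell(0;X)=0$ and $\operatorname{cov}\{\nabla\ell(0;X)\}=-E\nabla^2\ell(0;X)=I_p$. For all $k,r\ge1$, all $\theta\in\mathbb B$ and all unit vectors $u_1,\dots,u_k$,

$$
E\sup_{\theta'\in\mathbb B,\ |\theta'-\theta|\le p^{-1/2}}\big|\nabla^k\ell(\theta';X)[u_1,\dots,u_k]\big|^r\le C_{k,r}.
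$$

**Condition 2.** One of the following holds.

(a) The set $\Theta$ is convex and $\ell(\cdot;x)$ is concave. In this case put $\omega_n=0$.

(b) There is a fixed $r_1\in(0,r_0]$ such that, outside an event of probability $\omega_n\to0$, the function $L$ is concave on $\{|\theta|\le r_1\}$ and both suprema in (1) are attained in that ball.

Condition 1 concerns one observation and fixed directions. It does not bound the operator norms of the sample derivatives, which can diverge in our range. For a regression log-likelihood $g(x^T\theta;y)$, its moment bound follows from Hölder's inequality whenever the unit linear forms $u^Tx$ and the variables $\sup_t|\partial_t^kg(t;y)|$ have bounded moments of all orders.

Condition 2 serves only to identify the global maxima with the local maxima constructed in the proof. Part (b) is the kind of conclusion supplied by uniform convergence theorems such as those of Mei et al. (2018).

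We next define the formal mean. Write $\nabla^j\ell(0;x)=a_j+A_j(x)$ with $EA_j(X)=0$, and let $\bar A_j=n^{-1}\sum_iA_j(X_i)$. Introduce a variable $z$ to mark the random terms in the Taylor series of $L$:

$$
F(\theta,z)=-\frac{|\theta|^2}{2}+\sum_{j\ge3}\frac{a_j[\theta^j]}{j!}+z\sum_{j\ge1}\frac{\bar A_j[\theta^j]}{j!}.
$$

The likelihood equation becomes

$$
\theta=\sum_{j\ge3}\frac{a_j[\theta^{j-1},\cdot]}{(j-1)!}+z\sum_{j\ge1}\frac{\bar A_j[\theta^{j-1},\cdot]}{(j-1)!}. \tag{2}
$$

It has a unique formal solution $\theta(z)=\sum_{k\ge1}z^k\theta_k$, found by recursion. Write $F\{\theta(z),z\}=\sum_{k\ge2}z^kF_k$. With $s=\bar A_1$, the first terms are

$$
\begin{gathered}
2F_2=|s|^2,\qquad 2F_3=\bar A_2[s,s]+\tfrac13a_3[s^3],\\
2F_4=\big|\bar A_2s+\tfrac12a_3[s,s,\cdot]\big|^2+\tfrac13\bar A_3[s^3]+\tfrac1{12}a_4[s^4].
\end{gathered} \tag{3}
$$

Define $\theta^0(z)$ and $F_k^0$ in the same way within $\mathcal N$, and let $w_k=2n(F_k-F_k^0)$. In particular $w_2=|Z|^2$, where $Z=n^{1/2}P\bar A_1$ is the efficient score.

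For a given model, each $Ew_k$ is a polynomial in $1/n$. Collecting powers gives a formal series

$$
\sum_{k\ge2}Ew_k=f+\frac{b_1}{n}+\frac{b_2}{n^2}+\cdots .
$$

Only $w_2,\dots,w_{2j+2}$ contribute to $b_j$, and $b_1$ is the classical Bartlett coefficient. Fix any integer $J\ge1/\delta$ and set

$$
B=\sum_{j=1}^Jb_jn^{-j},\qquad B^+=\max(B,0),\qquad B^-=\max(-B,0).
$$

### 2.2. The null distribution

Let $\chi^2_f[\lambda]$ denote a noncentral chi-squared variable with mean $f+\lambda$.

**Theorem 1.** *Assume $p\le n^{1-\delta}$ and Conditions 1 and 2. Then $b_j=O(p^{j+1})$ for every $j$, $B^-=o(f)$, and*

$$
\sup_x\big|\operatorname{pr}(W\le x)-\operatorname{pr}\big(\chi^2_f[B^+]-B^-\le x\big)\big|\le C(p/n)^{1/14}+\omega_n .
$$

The theorem applies on both sides of the phase transition, even when $B$ is much larger than $f$. Let $\chi^2_f(\alpha)$ and $z_\alpha$ be upper $\alpha$ quantiles of the chi-squared and standard normal laws. If $f\to\infty$ and $B/(2f)^{1/2}\to\tau\in\mathbb R$, the size of the nominal level $\alpha$ test tends to $1-\Phi(z_\alpha-\tau)$. Linearizing in $\tau$ gives the form of the bias in Theorem 2 of He, Meng, Zeng & Xu (2021).

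The proof shows that the noncentrality comes from the bias of the profile score. That bias is a familiar source of error with many nuisance parameters (McCullagh & Tibshirani, 1990; Sartori, 2003). Theorem 1 says that, in our range, all other effects of dimension amount to a shift.

We say that *the chi-squared approximation holds* for a statistic $Y$ if

$$
\sup_{\alpha\in(0,1)}|\operatorname{pr}\{Y>\chi^2_f(\alpha)\}-\alpha|\to0.
$$

**Theorem 2.** *Assume $p\le n^{1-\delta}$ and Conditions 1 and 2.*

*(i) The chi-squared approximation holds for $W$ if and only if $B/f^{1/2}\to0$.*

*(ii) For a deterministic sequence $\rho>0$, it holds for $\rho W$ if and only if*

$$
B/f\to0\qquad\text{and}\qquad f^{1/2}\{\rho(1+B/f)-1\}\to0 .
$$

When $p^3=o(n^2f^{1/2})$, the criterion in (i) reduces to $b_1/(nf^{1/2})\to0$. In that range, a Bartlett coefficient computed by fixed-dimensional theory decides whether Wilks' theorem holds.

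### 2.3. Phase transition boundaries

For a fixed $d\ge0$, define the correction of order $d$ by

$$
\rho_d=\Big(1+f^{-1}\sum_{j=1}^db_jn^{-j}\Big)^{-1}.
$$

Thus $\rho_0=1$ and $\rho_1$ is the Bartlett factor. The coefficients are evaluated at the true parameter; §4 gives a procedure that needs no knowledge of them. If $\rho_d$ is not eventually defined and positive, we count the approximation as failing.

The boundaries improve when the tested parameters enter symmetrically.

**Condition 3.** There is a map $x\mapsto x'$ that preserves the law of $X$ and satisfies $\ell(\theta;x')=\ell\{(I-2P)\theta;x\}$ for $\theta\in\mathbb B$.

For example, this holds in a regression when the tested covariates are symmetric about zero given the other covariates.

**Theorem 3.** *Fix $d\ge0$ and sequences $1\le f\le p\le n^{1-\delta}$.*

*(i) The chi-squared approximation holds for $\rho_dW$ in every sequence of models satisfying Conditions 1 and 2 if and only if*

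$$
\frac{p^{d+2}}{n^{d+1}f^{1/2}}\to0\qquad\text{and}\qquad\frac{p^2}{nf}\to0 .
$$

*(ii) Under Conditions 1–3, $b_j=O(fp^j)$. The approximation holds for $\rho_dW$ in every sequence of models satisfying these three conditions if and only if $f^{1/2}(p/n)^{d+1}\to0$.*

For $d=0$, the second requirement in (i) follows from the first. In the two extreme cases, part (i) gives the following boundaries.

| | $f\asymp p$ | $f$ bounded |
|---|---|---|
| No correction | $p=o(n^{2/3})$ | $p=o(n^{1/2})$ |
| Bartlett correction | $p=o(n^{4/5})$ | $p=o(n^{1/2})$ |
| Correction of order $d$ | $p=o(n^{(2d+2)/(2d+3)})$ | $p=o(n^{1/2})$ |

By contrast, under Condition 3 a test of boundedly many restrictions needs no correction anywhere in our range.

## 3. Examples

**Example 1 (regression).** Let $\ell=g(x^T\theta;e)$, where $x\sim N_p(0,I_p)$ is independent of $e$. Write $g_k$ for the $k$th derivative of $g(\cdot;e)$ at zero, scaled so that $Eg_1^2=-Eg_2=1$. Condition 3 holds. Odd moments of $x$ vanish and $E|x|^4=p(p+2)$, so (3) gives

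$$
b_1=\kappa f(2p-f+2),\qquad \kappa=E\big(g_1^2g_2+g_2^2+g_1g_3+g_4/4\big).
$$

Suppose that Conditions 1 and 2 hold and that $\kappa\neq0$ is fixed. By Theorem 3(ii), $B=(b_1/n)\{1+O(p/n)\}$. Hence Wilks' theorem holds if and only if $f^{1/2}p/n\to0$.

For binary logistic regression with zero coefficients, $\kappa=1/2$, and the case $f=p$ agrees with the boundary of Chardon et al. (2026). For linear regression with a known error density whose logarithmic derivative is $\psi$, integration by parts gives

$$
\kappa=\frac{3E\psi'^2-E\psi^4}{12(E\psi^2)^2}.
$$

Logistic errors give $\kappa=3/20$. This model satisfies Conditions 1 and 2(a), and is not an exponential family.

**Example 2 (spheres).** Let $X$ be normal with identity covariance matrix and mean $\mu(\theta)$. Consider two models.

(A) Let $\mu(\theta)=\{(1-|\theta|^2)^{1/2},\theta\}\in\mathbb R^{p+1}$ with $|\theta|\le1$. The null hypothesis sets the last $f$ coordinates of $\theta$ to zero.

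(B) Let $\theta=(u,v,w)\in\mathbb R^{p-f}\times\mathbb R\times\mathbb R^{f-1}$ with $|u|\le1$, and $\mu(\theta)=\{v+(1-|u|^2)^{1/2},u,w\}$. The null hypothesis is $v=0$, $w=0$.

Only the first coordinate of $\mu$ is nonlinear, and its derivatives have bounded norms on $\{|\theta|\le1/2\}$. This gives Condition 1. When $|\bar X-\mu(0)|$ is small, $L$ is concave on a small fixed ball that contains both maximizers. This gives Condition 2(b). Model (A) also satisfies Condition 3.

Near $\mu(0)$, the maximum of $2L$ over a unit sphere of dimension $q$ is $2(|y|-y_0)$. Here $y$ consists of the relevant $q+1$ coordinates of $\bar X$, and $y_0$ is the first. The Taylor term of order $2j$ in $|y|$ has expectation $(2n)^{-j}/j!$ times the $j$th iterated Laplacian of $|y|$ at a unit vector. The Laplacian of $|y|^a$ is $a(a+q-1)|y|^{a-2}$. Therefore the coefficient of $n^{-j}$ in the formal mean of $2n(|y|-y_0)$ is

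$$
c_j(q)=\frac{1}{2^j(j+1)!}\prod_{i=0}^j(1-2i)(q-2i),
$$

a polynomial of exact degree $j+1$ in $q$. For large $p$ it follows that

$$
\begin{aligned}
\text{(A)}\quad &|b_j|=|c_j(p)-c_j(p-f)|\asymp fp^j &&(1\le f\le p),\\
\text{(B)}\quad &|b_j|=|c_j(p-f)|\asymp p^{j+1} &&(1\le f\le p/2).
\end{aligned} \tag{4}
$$

These two models attain the boundaries in Theorem 3.

## 4. Results for a Jackknifed Test

When $B/f\not\to0$, Theorem 2 shows that no multiple of $W$ is asymptotically $\chi^2_f$. The generalized jackknife of Schucany et al. (1971) still applies. Its use for estimating functionals in high dimensions has been studied by Koltchinskii & Li (2023) and Lin et al. (2024). Here we apply it to the likelihood ratio itself.

Fix an integer $K\ge10/\delta$. For $a=1,\dots,K$, let

$$
m_a=\lfloor n/a\rfloor,\qquad \gamma_a=\prod_{b\ne a}\frac{m_a}{m_a-m_b}.
$$

Draw $n$ subsamples of size $m_a$, independently and uniformly among all subsets of that size. Let $\bar W_a$ be the average of their likelihood ratio statistics, and define

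$$
W^*=f+n\sum_{a=1}^K\gamma_a\bar W_a/m_a .
$$

**Theorem 4.** *Assume $p\le n^{1-\delta}$ and Condition 1. Assume also either Condition 2(a), or Condition 2(b) with exceptional probability $o(1/n)$ at each sample size $m_a$. Then*

$$
W^*=|Z|^2+O_p\{(fp/n)^{1/2}\},
$$

*and the chi-squared approximation holds for $W^*$, for every $1\le f\le p$.*

The equivalence $W^*-|Z|^2=o_p(f^{1/2})$ persists under contiguous alternatives. Thus $W^*$ behaves there like the efficient score statistic computed with the nuisance parameters known.

## 5. Discussion

Under Conditions 1 and 2, the phase transition of Wilks' phenomenon is governed entirely by the formal mean of the statistic. The proofs use no Bartlett identity beyond the second, so they apply equally to other contrasts satisfying the same conditions.

The results have three main limitations.

- **Dimension.** The restriction on $p$ cannot simply be dropped, because for fixed $f$ the rescaled limit of Sur et al. (2019) lies outside the family in Theorem 1. Our proofs do not treat $p=n^{1-o(1)}$. They also do not recover the seven Gaussian boundaries of He, Meng, Zeng & Xu (2021), at which the unknown covariance matrix has at least of order $n$ parameters.
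- **Sampling.** The observations are identically distributed, which covers random but not fixed designs.
- **Accuracy.** We have not optimized the exponent $1/14$ or the order $K$ of the jackknife. In particular, Theorem 1 need not identify the leading error term when $B/f^{1/2}$ tends to zero quickly.

---

# Supplementary Material

Section A proves the theorems, and Section B proves the lemmas on which they rest.

Put $\varepsilon=(p/n)^{1/2}$. The norm $\|A\|$ of a multilinear form is its supremum over unit vectors. We write $Y\prec a$ if $\operatorname{pr}(|Y|>n^\eta a)=O(n^{-D})$ for all $\eta,D>0$. This relation is preserved by maxima over polynomially many variables that satisfy it uniformly.

## A. Proofs of the Theorems

### A.1. Networks and trees

A *network* is a finite graph, with loops and multiple edges allowed. A vertex with $j$ incident edge-ends carries a $j$-linear form on $\mathbb R^p$, and each edge carries a matrix of operator norm at most one. The *value* of the network is obtained by contracting all indices along the edges. Its *cycle rank* is the number of edges, minus the number of vertices, plus the number of components.

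**Lemma 1.** *A network of cycle rank $c$ with vertex forms $T_v$ has value at most $p^c\prod_v\|T_v\|$ in modulus. If an edge carrying $P$ lies on a cycle, then $p^c$ may be replaced by $fp^{c-1}$.*

A *scalar tree of degree $k$* is a network on a tree in which $k$ vertices, called random, carry forms $\bar A_j$. The other vertices carry deterministic forms of norm $O(1)$. Leaving one or two edge-ends free gives a *vector tree* or a *matrix tree*. All trees below have a bounded number of vertices.

By (2), $\theta_k$ is a linear combination of vector trees of degree $k$, and $F_k$ is a linear combination of scalar trees of degree $k$. The shapes and coefficients depend only on $k$. The same holds under the null hypothesis, with $I-P$ on the edges.

Let $Q_1,\dots,Q_r$ be scalar trees with $k$ random vertices in total. The moment–cumulant formula gives

$$
E(Q_1\cdots Q_r)=\sum_\pi n^{-m}\operatorname{val}(\pi),\qquad m=k-|\pi| . \tag{A1}
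$$

Here $\pi$ runs over partitions of the random vertices, and $|\pi|$ is the number of blocks. To obtain $\operatorname{val}(\pi)$, merge each block into one vertex carrying the joint cumulant tensor of the corresponding forms $A_j(X)$. This value does not depend on the sample size.

Singleton blocks contribute zero, so we may assume $m\ge k/2$. Each cumulant tensor has norm $O(1)$, by Condition 1 and Hölder's inequality. If the merged network has $c_0$ components, its cycle rank is $m-r+c_0$. Lemma 1 therefore gives

$$
|n^{-m}\operatorname{val}(\pi)|\le C\varepsilon^{2m}p^{c_0-r}, \tag{A2}
$$

with an extra factor $f/p$ if an edge carrying $P$ lies on a cycle.

Take $r=1$. The coefficient of $n^{-j}$ in $Ew_k$ comes from partitions with $m=j+1$. It vanishes for $k>2j+2$ and is $O(p^{j+1})$ otherwise. This proves $b_j=O(p^{j+1})$.

**Lemma 2.** *Let $Q$, $U$ and $M$ be scalar, vector and matrix trees of degree $k\ge1$. Then:*

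*(a) $Q\prec\varepsilon^k$ and $\operatorname{var}(Q)=O(\varepsilon^{2k}/p)$;*

*(b) $|U|\prec\varepsilon^k$ and $|EU|=O(\varepsilon^2)$;*

*(c) $\|M\|\prec\varepsilon^k$;*

*(d) $|U-U^{(i)}|\prec n^{-1/2}$, where $U^{(i)}$ is obtained by deleting the $i$th summand from every $\bar A_j$.*

### A.2. Proof of Theorem 1

We use three lemmas. The first justifies the formal expansion.

**Lemma 3.** *If $K\ge2$ is fixed and $\varepsilon^K=O(n^{-5})$, then for every $D>0$,*

$$
\operatorname{pr}\Big(\Big|W-\sum_{k=2}^Kw_k\Big|>n^{-2}\Big)\le\omega_n+O(n^{-D}).
$$

The second separates the bias of the profile score from the fluctuations.

**Lemma 4.** *Fix $K\ge\max(10/\delta,2J+2)$. There are a random variable $T$ and a deterministic $\beta\in\mathcal N^\perp$ such that $T-\sum_{k=2}^Kw_k\prec n^{-4}$ and, with $\sigma^2=f+|\beta|^2$,*

$$
T=|Z+\beta|^2+B-|\beta|^2+R,\qquad ER^2=O(\varepsilon^2\sigma^2),\qquad B=|\beta|^2+O(\varepsilon\sigma^2).
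$$

The third replaces $Z$ by a standard normal vector $\Gamma$ in $\mathcal N^\perp$.

**Lemma 5.** *Let $\beta\in\mathcal N^\perp$, $\sigma^2=f+|\beta|^2$ and $0<\eta\le1$.*

*(a) The variable $|\Gamma+\beta|^2$ falls in any interval of length $\eta\sigma$ with probability $O(\eta^{1/2})$.*

*(b) If $|h^{(j)}|\le C(\eta\sigma)^{-j}$ for $j=1,2,3$, then $Eh(|Z+\beta|^2)-Eh(|\Gamma+\beta|^2)=O(\varepsilon/\eta^3)$.*

Take $\beta$ from Lemma 4 and write $\beta=|\beta|u$, with $u$ a unit vector in $\mathcal N^\perp$. The last relation in that lemma gives

$$
B^-=O(\varepsilon f),\qquad f+B^+\asymp\sigma^2,\qquad (B^+)^{1/2}-|\beta|=O(\varepsilon^{1/2}\sigma).
$$

The variable

$$
\xi=|\Gamma|^2+2(B^+)^{1/2}u^T\Gamma+B
$$

has the law of $\chi^2_f[B^+]-B^-$. It differs from $|\Gamma+\beta|^2+B-|\beta|^2$ by $O(\varepsilon^{1/2}\sigma)$ in $L^2$.

Let $h$ decrease smoothly from one to zero over an interval of length $\eta\sigma$. Lemmas 3, 4 and 5(b) give

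$$
|Eh(W)-Eh(\xi)|\le C(\varepsilon/\eta^3+\varepsilon^{1/2}/\eta)+\omega_n .
$$

Sandwich the indicator of $(-\infty,x]$ between two such functions. By Lemma 5(a), applied with noncentrality $B^+$, this adds an error $O(\eta^{1/2})$. Taking $\eta=\varepsilon^{2/7}$ gives the bound $C\varepsilon^{1/7}+\omega_n$. $\square$

### A.3. Proof of Theorem 2

Part (i) is the case $\rho=1$ of part (ii). By Theorem 1, we may replace $W$ by $\xi$, which has mean $f+B$ and variance $2f+4B^+$.

Suppose the two conditions hold. Then $\rho\to1$, and $\rho\xi-|\Gamma|^2$ has mean $o(f^{1/2})$ and variance $2f(\rho-1)^2+4\rho^2B^+=o(f)$. Lemma 5(a) with $\beta=0$ gives the approximation.

Conversely, suppose the approximation holds. Then $V=(\rho\xi-f)/(2f)^{1/2}$ is tight. It is a quadratic polynomial in Gaussian variables, so $\|V\|_4\le3\|V\|_2$. By the Paley–Zygmund inequality, tightness forces its fourth moment to be bounded. Its first two moments therefore approach those of the standardized $\chi^2_f$ law:

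$$
\rho(f+B)=f+o(f^{1/2}),\qquad \rho^2(f+2B^+)=f+o(f).
$$

The first relation is one of the required conditions. With $x=B/f$, the two relations give $(1+x)^2/(1+2x^+)\to1$. Since $x\ge-o(1)$, it follows that $x\to0$. $\square$

### A.4. Proof of Theorem 3

Take $J\ge d+1$, and write $B_d=\sum_{j=1}^db_jn^{-j}$. By Theorem 2, the approximation holds exactly when

$$
B/f\to0\qquad\text{and}\qquad\rho_d(B-B_d)/f^{1/2}\to0. \tag{A3}
$$

Under Conditions 1 and 2, both $B$ and $B_d$ are $O(p^2/n)$, and $B-B_d=O(p^{d+2}/n^{d+1})$. This proves sufficiency in (i). Under Condition 3 we have $b_j=O(fp^j)$, as shown at the end of §B.4. Sufficiency in (ii) follows in the same way.

For necessity, pass to a subsequence on which a quantity required to vanish stays away from zero. Then $p\to\infty$.

In (i), use model (A) of Example 2 when $f>p/2$, and model (B) otherwise. By (4), and since $p/n\to0$,

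$$
|B|\asymp p^2/n,\qquad |B-B_d|\asymp p^{d+2}/n^{d+1}.
$$

If $p^2/(nf)\not\to0$, the first condition in (A3) fails. Otherwise $\rho_d\to1$ and the second fails.

In (ii), use model (A). There $\rho_d\to1$ and $|B-B_d|\asymp f(p/n)^{d+1}$, so the second condition in (A3) fails. $\square$

### A.5. Proof of Theorem 4

Apply Lemma 3 at each sample size $m_a$ and take a union bound. With probability tending to one, the statistic of every selected subsample, divided by its size, equals $\sum_{k=2}^K2(F_k-F_k^0)+O(n^{-3})$, with the trees computed on that subsample. The weights $\gamma_a$ are bounded, so these errors are negligible.

By Lemma 2(a), $n$ times each tree has variance $O(p)$. Replacing the average over $n$ random subsamples by the average over all subsamples therefore changes $W^*$ by $O_p(\varepsilon)$.

On a subsample of size $m$, a tree of degree $k$ has the form $m^{-k}\sum t(X_{i_1},\dots,X_{i_k})$. Its average over all such subsamples is

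$$
\sum_\pi \frac{m(m-1)\cdots(m-|\pi|+1)}{m^k}\,\mathcal U_\pi ,
$$

where $\mathcal U_\pi$ averages $t$ over index tuples from the full sample with coincidence pattern $\pi$. This is a polynomial of degree less than $K$ in $1/m$. Its value at zero is the average $\mathcal U$ of $t$ over distinct indices. The $\gamma_a$ are the Lagrange weights for evaluation at zero, so the jackknife replaces each tree by $\mathcal U$.

For $k=2$, the resulting contribution to $W^*$ is

$$
\frac{n}{n-1}\Big\{|Z|^2-\frac1n\sum_i|PA_1(X_i)|^2\Big\}=|Z|^2-f+O_p(fn^{-1/2}).
$$

For $k\ge3$, use the representation (B2) below. In it, each tree has an edge carrying $P$ with random vertices on both sides. The kernel $t$ is centred in each argument, so

$$
E\,\mathcal U^2=\frac{(n-k)!}{n!}\sum_{\tau}E\{t(X_1,\dots,X_k)\,t(X_{\tau(1)},\dots,X_{\tau(k)})\},
$$

where $\tau$ runs over permutations. Each summand is a network formed by pairing the random vertices of two copies of the tree. It has cycle rank $k-1$. The edge carrying $P$ lies on a cycle, since both its sides are joined to the other copy.

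Lemma 1 now gives $E(n\mathcal U)^2=O(f\varepsilon^{2k-4})=O(f\varepsilon^2)$. This proves the expansion of $W^*$. Lemma 5 with $\beta=0$ then gives the chi-squared approximation. $\square$

## B. Proofs of the Lemmas

### B.1. Proof of Lemma 1

We use the spanning-tree argument familiar from estimates of Feynman graphs. Choose a spanning forest, so that exactly $c$ edges lie outside it. Expand the matrix on each of these edges by its singular value decomposition. This writes the value as a sum of at most $p^c$ terms with coefficients in $[0,1]$. Each term is a network on the forest, with unit vectors inserted in the remaining arguments.

In such a term, a leaf $v$ defines a vector of length at most $\|T_v\|$. Absorbing it into its neighbour multiplies the neighbour's norm by at most $\|T_v\|$. Removing leaves successively bounds the term by $\prod_v\|T_v\|$.

If an edge carrying $P$ lies on a cycle, choose the forest to avoid it. Its expansion has only $f$ terms. $\square$

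### B.2. Proof of Lemma 2

(a) By (A2), $EQ^{2r}=O(\varepsilon^{2rk})$ for every $r$, and Markov's inequality gives $Q\prec\varepsilon^k$. In $\operatorname{var}(Q)$, only partitions joining the two copies remain. Apply (A2) with $r=2$ and $c_0=1$.

(b) The variable $|U|^2$ is a scalar tree of degree $2k$, so (a) applies. For a unit vector $u$, the variable $u^TU$ is a scalar tree, and every term in its expectation has $m\ge1$.

(c) The variable $\operatorname{tr}\{(MM^T)^r\}$ is a connected network with one cycle and $2rk$ random vertices. Formula (A1) applies, now with cycle rank $m+1$. Hence $E\|M\|^{2r}=O(p\varepsilon^{2rk})$ for every $r$.

(d) By telescoping, $U-U^{(i)}$ is a sum of terms $V$ in which one vertex carries $A_j(X_i)/n$. The other random vertices carry sums over either all observations or all but the $i$th.

Expand $E|V|^{2r}$ as in (A1). A block of size $b$ has weight at most $n^{1-b}$. If it contains a vertex carrying $A_j(X_i)/n$, its weight is at most $n^{-b}$. Each of the $c_0$ components contains such a block, and $m\ge r$. Thus each term is at most

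$$
C\varepsilon^{2m}p^{c_0-r}n^{-c_0}\le C\varepsilon^{2r}p^{-r}=Cn^{-r}. \qquad\square
$$

### B.3. Proof of Lemma 3

Let $\tilde\theta=\sum_{k\le K}\theta_k$, and let $\mathcal D$ be the ball of radius $n^{-2}$ about $\tilde\theta$. We first show that, for fixed $k\ge1$ and $0\le j\le k$,

$$
\max_i\ \sup_{\theta\in\mathcal D,\ 0\le t\le1}\big\|\nabla^k\ell(t\theta;X_i)[\theta^{k-j},\cdot]\big\|\prec p^{j/2}\varepsilon^{k-j}. \tag{B1}
$$

Write $\theta=\tilde\theta^{(i)}+v$, where $\tilde\theta^{(i)}$ is defined as in Lemma 2(d) and is independent of $X_i$. By Lemma 2, $|\tilde\theta^{(i)}|\prec\varepsilon$ and $p^{1/2}|v|\prec\varepsilon$, uniformly over $\mathcal D$. Since $\varepsilon$ is polynomially small, we may discard an event of probability $O(n^{-D})$ and assume that all points involved lie in $\mathbb B$ and that $|v|\le p^{-1/2}/2$.

Every $t\theta$ then lies within $p^{-1/2}$ of one of $O(p^{1/2})$ grid points on the segment from $0$ to $\tilde\theta^{(i)}$. Let $\mathcal E$ consist of the coordinate vectors and a unit vector parallel to $\tilde\theta^{(i)}$. Let $H_i$ be the supremum of $|\nabla^k\ell(\theta';X_i)[u_1,\dots,u_k]|$ over $u_1,\dots,u_k\in\mathcal E$ and over $\theta'\in\mathbb B$ within $p^{-1/2}$ of the grid.

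The grid and $\mathcal E$ are independent of $X_i$ and have polynomial size. Condition 1, applied conditionally on the other observations, gives $H_i\prec1$.

Now expand $v$ in coordinates, using $\sum_a|v_a|\le p^{1/2}|v|$. Each entry of the $j$-linear form in (B1) is at most $H_i(|\tilde\theta^{(i)}|+p^{1/2}|v|)^{k-j}$. The norm of the form is at most $p^{j/2}$ times its largest entry, which proves (B1).

Let $\tilde L$ be the Taylor polynomial of $L$ at zero of degree $K+1$. Taylor's formula and (B1) with $k=K+2$ give

$$
\|\nabla^j(L-\tilde L)(\tilde\theta)\|\prec p\varepsilon^K=O(n^{-4})\qquad(j=0,1,2).
$$

By the definition of the formal solution, $\tilde L(\tilde\theta)-\sum_{k\le K}F_k$ and $\nabla\tilde L(\tilde\theta)$ are finite combinations of trees of degree greater than $K$. Also, $\nabla^2\tilde L(\tilde\theta)+I$ is a finite combination of matrix trees of positive degree. Lemma 2 therefore gives

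$$
L(\tilde\theta)-\sum_{k=2}^KF_k\prec n^{-4},\qquad |\nabla L(\tilde\theta)|\prec n^{-4},\qquad \|\nabla^2L(\tilde\theta)+I\|\prec\varepsilon .
$$

Moreover, (B1) with $j=k=3$ gives $\sup_{\mathcal D}\|\nabla^3L\|\prec p^{3/2}$. Hence $\nabla^2L\preceq-I/2$ throughout $\mathcal D$, with probability $1-O(n^{-D})$.

On this event, the maximizer $\theta^*$ of $L$ over $\mathcal D$ satisfies

$$
|\theta^*-\tilde\theta|\le4|\nabla L(\tilde\theta)|,\qquad 0\le L(\theta^*)-L(\tilde\theta)\le|\nabla L(\tilde\theta)|^2 .
$$

With probability $1-O(n^{-D})$, it is therefore an interior stationary point, and $|\theta^*|\prec\varepsilon$. By Condition 2, it maximizes $L$ over $\Theta$ outside a further event of probability $\omega_n$.

The same argument applies within $\mathcal N$, with the same exceptional event from Condition 2. Subtracting the two expansions and multiplying by $2n$ proves the lemma. $\square$

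### B.4. Proof of Lemma 4

*Factorization.* Let $S(z)=\nabla F\{\theta^0(z),z\}$ be the formal profile score. It satisfies $S=PS$, and its first coefficient is $S_1=P\bar A_1$. Put $\zeta=\theta(z)-\theta^0(z)$ and

$$
M_1=-\int_0^1\nabla^2F\{\theta(z)-t\zeta,z\}\,dt,\qquad
M_2=-2\int_0^1(1-t)\nabla^2F\{\theta(z)-t\zeta,z\}\,dt .
$$

The integrals are taken coefficient by coefficient. Both series have constant term $I$.

Taylor's formula about the stationary point $\theta(z)$ gives $S=M_1\zeta$ and $2[F\{\theta(z),z\}-F\{\theta^0(z),z\}]=\zeta^TM_2\zeta$. Therefore

$$
\sum_{k\ge2}z^kw_k=n\,S(z)^TP\,G(z)\,P\,S(z),\qquad G=M_1^{-1}M_2M_1^{-1}=I+\sum_{k\ge1}z^kG_k . \tag{B2}
$$

Here $S_k$ is a finite combination of vector trees of degree $k$. The matrix $G_k$ is symmetric and is a finite combination of matrix trees of degree $k$.

Set $\tilde S=\sum_{k=1}^KS_k$, $\tilde G=I+\sum_{k=1}^KG_k$, and

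$$
T=n\tilde S^T\tilde G\tilde S,\qquad \beta=n^{1/2}E\tilde S .
$$

The difference $T-\sum_{k\le K}w_k$ is $n$ times a combination of trees of degree greater than $K$, so it is $\prec n^{-4}$. Since $K\ge2J+2$ and $J\ge1/\delta$, (A1) and (A2) give

$$
ET=f+B+O\{p(p/n)^{J+1}\}=f+B+O(\varepsilon^2). \tag{B3}
$$

By Lemma 2(b), $|\beta|=O(n^{1/2}\varepsilon^2)$.

*Centring.* Write $U^\circ=U-EU$ and $\beta=|\beta|u$. Substitute $n^{1/2}\tilde S=\beta+n^{1/2}\tilde S^\circ$ into $T$. Then $T-|Z+\beta|^2$ is a finite combination of terms of three types:

$$
\text{(I)}\ \ |\beta|^2u^TMu,\qquad
\text{(II)}\ \ |\beta|\,n^{1/2}u^TMPU^\circ,\qquad
\text{(III)}\ \ n\,U^{\circ T}PMPV^\circ .
$$

Here $U$ and $V$ are vector trees of positive degree, and $M$ is a matrix tree or the identity. The total degree is at least one in (I), two in (II), and three in (III).

Call a subtree *isolated* by $\pi$ if its random vertices form a union of blocks. Replacing $U$ by $EU$ in (A1) keeps exactly the partitions that isolate $U$. By inclusion–exclusion, centring several disjoint subtrees keeps exactly the partitions that isolate none of them.

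In the mean of (II) or (III), a block must therefore join $U$ to the rest of its tree. The adjacent edge carrying $P$ then lies on a cycle.

In the variance of (III), consider the subtrees $U$ and $V$ of the first copy. If either is joined by a block to the rest of that copy, its adjacent edge carrying $P$ lies on a cycle. Otherwise both are joined to the second copy. That copy is connected, so again an edge carrying $P$ lies on a cycle.

Thus (A2) gains a factor $f/p$ in these three cases. We obtain the following orders.

| Type | Mean | Variance |
|---|---|---|
| (I) | $\lvert\beta\rvert^2\varepsilon^2$ | $\lvert\beta\rvert^4\varepsilon^2/p=O(\varepsilon^4\lvert\beta\rvert^2)$ |
| (II) | $\lvert\beta\rvert n^{1/2}\varepsilon^2f/p\le\varepsilon\lvert\beta\rvert f^{1/2}$ | $\lvert\beta\rvert^2n\varepsilon^4/p=\varepsilon^2\lvert\beta\rvert^2$ |
| (III) | $n\varepsilon^4f/p=\varepsilon^2f$ | $n^2\varepsilon^6f/p^2=\varepsilon^2f$ |

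Hence $T-|Z+\beta|^2$ has mean $O(\varepsilon\sigma^2)$ and variance $O(\varepsilon^2\sigma^2)$. By (B3), its mean is also $B-|\beta|^2+O(\varepsilon^2)$. The lemma follows. $\square$

*The coefficients under Condition 3.* Applying $x\mapsto x'$ to every observation leaves $\theta^0(z)$ unchanged and changes the sign of $S(z)$. Thus $ES_k=0$ at every sample size, and both factors $S$ in (B2) may be centred. Every partition that remains in $Ew_k$ has an edge carrying $P$ on a cycle. By Lemma 1, the coefficient of $n^{-j}$ is $O(fp^j)$, as claimed in Theorem 3(ii).

### B.5. Proof of Lemma 5

(a) Write $|\Gamma+\beta|^2=(\Gamma_1+b)^2+\chi^2_{f-1}$, with independent summands and $b=|\beta|$.

Suppose first that $b^2\ge f$, so that $\sigma\le2^{1/2}b$ and $b\ge1$. On $\{|\Gamma_1+b|\ge b/2\}$, the first summand has density $O(1/b)$. On the complement, it falls in an interval of length $\eta\sigma$ with probability $O\{(\eta\sigma)^{1/2}e^{-b^2/8}\}$. Both contributions are $O(\eta^{1/2})$.

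If $b^2<f$ and $f\ge3$, the second summand has density $O(f^{-1/2})=O(1/\sigma)$. If $b^2<f\le2$, then $\sigma\le2$, and the first summand gives the bound $O(\eta^{1/2})$.

(b) We use Lindeberg's method, replacing the vectors $PA_1(X_i)$ one at a time by independent standard normal vectors in $\mathcal N^\perp$. At a given step, let $y$ be either of the two vectors being exchanged. Let $Y$ be $\beta$ plus $n^{-1/2}$ times the sum of the other $n-1$ vectors. Condition 1 gives $E|y|^r=O(f^{r/2})$ and $E|Y|^4=O(\sigma^4)$.

Adding $n^{-1/2}y$ to $Y$ changes $|Y|^2$ by $\Delta=2n^{-1/2}Y^Ty+|y|^2/n$. For either choice of $y$,

$$
\begin{aligned}
E(\Delta\mid Y)&=f/n,\\
E(\Delta^2\mid Y)&=4|Y|^2/n+O(|Y|fn^{-3/2}+f^2n^{-2}),\\
E(|\Delta|^3\mid Y)&=O(|Y|^3n^{-3/2}+f^3n^{-3}).
\end{aligned}
$$

Expand $h$ to second order about $|Y|^2$ and sum over the $n$ steps. Since $f\le\sigma^2$, the total error is at most

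$$
C\eta^{-2}\{(f/n)^{1/2}+f/n\}+C\eta^{-3}(n^{-1/2}+f^{3/2}n^{-2})=O(\varepsilon/\eta^3). \qquad\square
$$
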